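# List sizes of compressed sensing matrices from pseudo-symplectic spaces, and a Kruskal–Katona theorem for isotropic subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Tong and Zhang built disjunct sensing matrices from totally isotropic subspaces of a singular pseudo-symplectic space. We ask how many columns can be covered once the sparsity exceeds the disjunct range. This leads to a Kruskal–Katona theorem for the symplectic space $\mathbb F_q^{2n}$. Put $N_j(z)={n\brack j}\prod_{i<j}(1+zq^{-i})$, where $z\ge0$, and let $1\le t<r\le n$. A family of totally isotropic $r$-spaces containing at most $N_t(z)$ subspaces of dimension $t$ has at most $3.47\,N_r(z)$ members. The constant is $1$ if $t=1$, if $r=n$, or if $z\ge2q^r$. In characteristic 2 the bound is sharp up to an absolute constant for $z=1,q,\dots,q^{n-1}$. For fixed $t$, fixed even $q$ and $r=n$, the largest number of columns covered by $d$ columns, over all $n$, is $d^{(1+o(1))\log_q d/(2t^2)}$.

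**Keywords** compressed sensing matrix, pseudo-symplectic space, list-disjunct matrix, shadow, hyperbolic quadric

## 1 Introduction

In compressed sensing, a sparse signal $v$ is to be found from the measurements $\Phi v$. If $\Phi$ is binary and $v$ is nonnegative, a simple decoder discards every column that has a 1 in a row with zero measurement. The surviving columns are those *covered* by the support of $v$: each of their ones is shared with a column of the support. For a $d$-disjunct matrix and a $d$-sparse signal, only the support survives.

Gao et al. [1] took for $\Phi$ an inclusion matrix of totally isotropic subspaces in a singular pseudo-symplectic space of characteristic 2. After passing to a quotient, the rows have dimension $t$ and the columns have dimension $r$. They proved disjunct properties for $d$ up to about $q^t$.

What does the decoder return when $d$ is larger? Let $\ell(d)$ be the largest number of columns covered by at most $d$ columns, these included. This is the list size studied in the theory of list-disjunct matrices [2]. To bound it, we must know how many isotropic $r$-spaces can have all their $t$-subspaces in a set of given size. Theorems 1 and 2 give the bound stated in the abstract. Theorems 3 and 4 show the role of characteristic 2: there a symplectic space contains hyperbolic quadrics, and these and their cones are extremal or nearly so.

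The closest earlier results are the following.

- Chowdhury and Patkós [3] proved the Lovász form of the Kruskal–Katona theorem for arbitrary subspaces. It does not use isotropy. We compare the two bounds after Theorem 1.
- The case $t=1$, $r=2$ of our theorem is the eigenvalue bound defining the tight sets of Payne and Drudge, see [4]. It is our starting point.
- Formally putting $q=1$ gives the clique inequalities of Fisher and Ryan [5].
- Chen et al. [6] obtained a dimension-free quasi-polynomial list bound for stabilizer states. Sampling arguments of that kind give the shape $d^{O(\log d)}$ when $t=1$ and $r=n$.

Our proofs borrow Garland's idea of summing an eigenvalue inequality over links [7], and the variational approach to matrix scaling [8].

## 2 Preliminaries

Write $[j]=(q^j-1)/(q-1)$, and let ${n\brack j}$ be the Gaussian coefficient. Put
$$\Pi_j(z)=\prod_{i=0}^{j-1}(1+zq^{-i}),\qquad N_j(z)={n\brack j}\Pi_j(z),\qquad \eta=\prod_{k\ge1}(1-q^{-k}).$$
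Then $\eta^{-1}<3.47$ and $\eta^{-1}=1+O(1/q)$.

Throughout, $V$ is a nonsingular symplectic space of dimension $2n$ over $\mathbb F_q$, and $1\le t<r\le n$. The prime power $q$ is arbitrary unless stated otherwise. "Isotropic" means totally isotropic, a *point* is a 1-space, and a *generator* is an isotropic $n$-space. For a family $\mathcal F$ of subspaces, the *shadow* $\partial_j\mathcal F$ is the set of $j$-spaces contained in a member.

The space $V$ has $N_j(q^n)$ isotropic $j$-spaces. If $q$ is even, its form is the polarization of a hyperbolic quadratic form. The resulting *hyperbolic quadric of $V$* contains $N_j(q^{n-1})$ subspaces of dimension $j$, all isotropic [9]. Let $\Phi(t,r,n)$ be the inclusion matrix of isotropic $t$-spaces (rows) in isotropic $r$-spaces (columns).

We now relate this matrix to those of [1], in the notation of that paper. The isotropic vectors of the singular pseudo-symplectic space $\mathbb F_q^{2\nu+2+l}$ form a hyperplane $H$, on which the form is alternating. Rows and columns have types $(m_1,0,0,1,k_2)$ and $(m,0,0,1,k_1)$. They contain a fixed $P_0$ of type $(m_0,0,0,0,k_0)$ and, as in the counts of [1], the vector $e_{2\nu+1}$. So they correspond to isotropic subspaces of
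$$(P_0^\perp\cap H)/(P_0+\langle e_{2\nu+1}\rangle).$$
This alternating space has a radical $R$ of dimension $l-k_0$, and it embeds in $V$, with
$$n=\nu+l-m_0,\qquad t=m_1-m_0-1,\qquad r=m-m_0-1 .$$
Rows meet $R$ in dimension $k_2-k_0$, and columns meet it in dimension $k_1-k_0$.

If $k_0=k_1=k_2$, every $t$-subspace of a column is a row. Apart from zero rows, the matrix of [1] is then a set of columns of $\Phi(t,r,n)$. If $k_0=l$, it equals $\Phi(t,r,n)$. The range considered in [1] has $r<n$. We also allow $r=n$.

**Lemma 1** Let $\Gamma$ be indexed by the points of $V$, with $\Gamma_{xy}=1$ if $x\perp y$ and $0$ otherwise. Let $J$ be the all-ones matrix. Then $\frac{[n-1]}{[n]}J+q^{n-1}I-\Gamma$ is positive semidefinite.

**Proof** The row sums of $\Gamma$ are $[2n-1]=\frac{[n-1]}{[n]}[2n]+q^{n-1}$. Since $\Gamma^2=q^{2n-2}I+[2n-2]J$, the other eigenvalues are $\pm q^{n-1}$. ∎

**Lemma 2** (Knaster, Kuratowski and Mazurkiewicz [10]) Let $C_1,\dots,C_t$ be closed subsets of the simplex $\Delta=\{\beta\in\mathbb R_{\ge0}^t:\sum\beta_j=1\}$. If every $\beta\in\Delta$ lies in some $C_j$ with $\beta_j>0$, then the $C_j$ have a common point.

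**Lemma 3**

1) (Buekenhout and Lefèvre, see [9, Chapter 5]) Let a spanning set $\Omega$ of points of a finite projective space be the union of a set of lines. Call two points collinear if they lie on one of these lines. Suppose that a point of $\Omega$ off one of the lines is collinear with exactly one or with all of its points, and that no point is collinear with all others. Then these are the points and lines of a nonsingular quadric, Hermitian variety or symplectic space.

2) (See [11]) If $q$ and $s$ are even, the points of a hyperbolic quadric in $\mathbb F_q^{2s}$ can be partitioned into $q^{s-1}+1$ generators.

## 3 The shadow bound and the list size

Let $\mathcal G$ be a nonempty family of isotropic $(i+1)$-spaces, where $1\le i<n$, and let $\mathcal H=\partial_i\mathcal G$. The average number of members of $\mathcal G$ through a member of $\mathcal H$ is
$$D=[i+1]\,|\mathcal G|/|\mathcal H| .$$
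For a weight $\omega:\mathcal H\to\mathbb R_{>0}$ and a subspace $Z$, define
$$a(Z)=\sum_{Y\supseteq Z}\omega(Y),\qquad b(Z)=\sum_{P\supseteq Z}\ \sum_{Y\subset P,\ Y\not\supseteq Z}\omega(Y),$$
where $Y\in\mathcal H$ and $P\in\mathcal G$. Put
$$S_j=\sum_{\dim Z=j}a(Z)^2,\qquad B_j=\sum_{\dim Z=j}a(Z)b(Z).$$

**Lemma 4** For every weight and every $1\le j\le i$,
$$B_j-[j](q^{n-i}-1)S_j\le\frac{[i+1-j][n-i]}{[n+1-j]}\,S_{j-1}.\tag{1}$$

**Proof** First let $j=1$. For a point $x$, let $M(x)$ be the total weight of the members of $\mathcal H$ inside $x^\perp$. A space $Y$ counted in $b(x)$ lies in $x^\perp$, does not contain $x$, and determines $P=Y+x$. Hence
$$M(x)\ge a(x)+b(x).\tag{2}$$
Counting the points of each $Y\cap x^\perp$ gives
$$\sum_{y\perp x}a(y)=[i-1]a(0)+q^{i-1}M(x).$$
Also $\sum_xa(x)=[i]a(0)$ and $S_0=a(0)^2$. Applying Lemma 1 to the vector $(a(x))_x$, we obtain
$$[i][i-1]S_0+q^{i-1}(S_1+B_1)\le\frac{[n-1][i]^2}{[n]}S_0+q^{n-1}S_1 .$$
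Since $[n-1][i]-[n][i-1]=q^{i-1}[n-i]$, this is (1).

For general $j$ and $X\in\partial_{j-1}\mathcal G$, apply the case just proved to the link
$$\mathcal G_X=\{P/X:X\subset P\in\mathcal G\}$$
in $X^\perp/X$. There $n$ and $i$ become $n+1-j$ and $i+1-j$. Now sum over $X$. A $j$-space $Z$ has $[j]$ hyperplanes $X$. A hyperplane $Y$ of $P\supset Z$ with $Z\not\subseteq Y$ contains exactly one of them. So the sum is (1). ∎

We want to multiply the inequalities (1). This needs a single weight for which all the ratios $B_j/S_j$ are nearly as large as in a regular family.

**Lemma 5** Let $t\le i$. Put $\kappa_i=1$ if $t=1$, and $\kappa_i=\dfrac{1-q^{-i-1}}{1-q^{t-i-1}}$ otherwise. There is a weight such that
$$\frac{[i+1-j]}{q^{i+1-j}[j]}\,B_j\ge\frac{D}{\kappa_i}\,S_j\qquad(1\le j\le t).\tag{3}$$

**Proof** For $\beta\in\Delta$, consider the function
$$\omega\mapsto\frac12\sum_{j=1}^t\beta_jS_j-\sum_Y\log\omega(Y).$$
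It is strictly convex, and jointly continuous in $\beta$ and $\omega$. It is at least $\sum_Y(\omega(Y)^2/2-\log\omega(Y))$, whose sublevel sets in the open orthant are compact. So it has a unique minimizer $\omega=\omega_\beta$, which depends continuously on $\beta$.

Below, $Z$ and $Z'$ have dimensions between $1$ and $t$. Put $c(Z)=\beta_{\dim Z}\,a(Z)$. At the minimizer,
$$\frac1{\omega(Y)}=\sum_{Z\subseteq Y}c(Z),\qquad\text{and hence}\qquad\sum_j\beta_jS_j=|\mathcal H|.\tag{4}$$

Fix $P\in\mathcal G$, and let $Y$ be a uniformly random hyperplane of $P$. For $Z\subset P$ put $\pi_Z=\Pr(Z\subseteq Y)$. By (4),
$$h:=\mathbb E\,\omega(Y)^{-1}=\sum_{Z\subset P}c(Z)\pi_Z .$$
We claim that
$$\sum_{Z\subset P}c(Z)\,\pi_Z\,\mathbb E\big(\omega(Y)\mid Z\not\subseteq Y\big)\ge\frac1{\kappa_i}.\tag{5}$$

If $t=1$, all $\pi_Z$ have the same value $\pi$, and $\sum_{Z\subset P,\,Z\not\subseteq Y}c(Z)=h/\pi-1/\omega(Y)$. The left side of (5) is therefore $(h\,\mathbb E\,\omega(Y)-\pi)/(1-\pi)$. This is at least $1$ by Jensen's inequality.

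Now let $t\ge2$. Take $Z,Z'\subset P$ of dimensions $j,k$, and put $j'=\dim\big((Z+Z')/Z'\big)\le j$. Then
$$\Pr(Z\not\subseteq Y\mid Z'\subseteq Y)=\frac{1-q^{-j'}}{1-q^{k-i-1}}\le\kappa_i\,\frac{1-q^{-j}}{1-q^{-i-1}}=\kappa_i\Pr(Z\not\subseteq Y).$$
By Bayes' rule, $\Pr(Z'\subseteq Y\mid Z\not\subseteq Y)\le\kappa_i\pi_{Z'}$. So (4) gives $\mathbb E(\omega(Y)^{-1}\mid Z\not\subseteq Y)\le\kappa_ih$. By Jensen's inequality, $\mathbb E(\omega(Y)\mid Z\not\subseteq Y)\ge1/(\kappa_ih)$, which proves (5).

If $\dim Z=j$, then $\pi_Z=[i+1-j]/[i+1]$, and $q^{i+1-j}[j]$ hyperplanes of $P$ do not contain $Z$. Summing (5) over $P$ and using (4), we get
$$\sum_j\beta_j\frac{[i+1-j]}{q^{i+1-j}[j]}B_j\ge\frac{[i+1]\,|\mathcal G|}{\kappa_i}=\frac D{\kappa_i}\sum_j\beta_jS_j .$$
Thus $\omega_\beta$ satisfies the $j$th inequality in (3) for some $j$ with $\beta_j>0$. The set $C_j$ of those $\beta$ for which the $j$th inequality holds is closed. Lemma 2 completes the proof. ∎

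**Theorem 1** Let $\mathcal F$ be a family of isotropic $r$-spaces of $V$, and let $z\ge0$. If $|\partial_t\mathcal F|\le N_t(z)$, then
$$|\mathcal F|\le\eta^{-1}N_r(z).$$
If moreover $t=1$, then $|\mathcal F|\le N_r(z)$.

**Proof** Assume that $\mathcal F$ is nonempty. Fix $t\le i<r$, let $\mathcal G=\partial_{i+1}\mathcal F$, and define $u$ by
$$D=\kappa_i[n-i](1+q^{-i}u).$$
Suppose that $u>z$. Take the weight of Lemma 5. Substituting (3) in (1) gives
$$(1+q^{1-j}u)\,S_j\le\frac{[i+1-j]^2}{[j][n+1-j]}\,S_{j-1}\qquad(1\le j\le t).$$
The product of these inequalities is $N_t(u)S_t\le{i\brack t}^2S_0$. On the other hand, the Cauchy–Schwarz inequality gives
$${i\brack t}^2S_0=\Big(\sum_{\dim Z=t}a(Z)\Big)^2\le|\partial_t\mathcal F|\,S_t .$$
Hence $N_t(u)\le N_t(z)$, a contradiction. So $u\le z$, that is,
$$\frac{|\partial_{i+1}\mathcal F|}{|\partial_i\mathcal F|}=\frac{D}{[i+1]}\le\kappa_i\,\frac{N_{i+1}(z)}{N_i(z)} .$$
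Multiply over $t\le i<r$. The product of the $\kappa_i$ is $1$ if $t=1$, and is always at most $\eta^{-1}$. ∎

We compare this with [3], which says that $|\partial_t\mathcal F|\le{y\brack t}$ implies $|\mathcal F|\le{y\brack r}$ for real $y\ge r$. Suppose that $|\partial_t\mathcal F|=K{n\brack t}$ with $K>1$. The bound that [3] gives for $|\mathcal F|/{n\brack r}$ is at least $K^{r/t}$, which is exponential in $r$. Theorem 1 gives less than $\eta^{-1}\prod_{i\ge0}(1+zq^{-i})$, where $\Pi_t(z)=K$. This depends on neither $r$ nor $n$.

Next we remove the constant in two further cases.

**Theorem 2** Under the hypotheses of Theorem 1, suppose that $r=n$ or that $z\ge2q^r$. Then $|\mathcal F|\le N_r(z)$.

**Proof** For a nonempty family $\mathcal G$ of isotropic $(i+1)$-spaces, define $K=K(\mathcal G)$ and $\zeta=\zeta(\mathcal G)$ by
$$|\mathcal H|=K{n\brack i},\qquad D=[n-i](1+q^{-i}\zeta).$$
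We allow $i=0$ here, in which case $K=1$. It suffices to show, for $t\le i<r$ and $\mathcal G=\partial_{i+1}\mathcal F$, that
$$K\le\Pi_i(z)\quad\text{implies}\quad\zeta\le z.\tag{6}$$
Indeed, $|\partial_i\mathcal F|\le N_i(z)$ then implies $|\partial_{i+1}\mathcal F|\le N_{i+1}(z)$.

Let $i\ge1$ and take $\omega\equiv1$. For $x\in\partial_1\mathcal G$, put $K_x=K(\mathcal G_x)$ and $\zeta_x=q\,\zeta(\mathcal G_x)$, both computed in $x^\perp/x$. Then
$$a(x)=K_x{n-1\brack i-1},\qquad[i]\,|\mathcal G_x|=a(x)[n-i](1+q^{-i}\zeta_x),\qquad b(x)=q^i|\mathcal G_x| .$$
In particular,
$$b(x)-(q^{n-i}-1)a(x)=\frac{[n-i]}{[i]}\,a(x)(1+\zeta_x).$$
Choose $x$ with probability $a(x)/([i]|\mathcal H|)$. The identity $\sum_x|\mathcal G_x|=[i+1]|\mathcal G|$ and inequality (1) for $j=1$ become
$$\mathbb E\,\zeta_x=\zeta,\qquad\mathbb E\big(K_x(1+\zeta_x)\big)\le K.\tag{7}$$

*The case $r=n$.* We prove by induction on $i$ that $K\ge\Pi_i(\zeta)$ whenever $\mathcal G$ is a shadow of a family of generators. This is trivial for $i=0$. Every $i$-space in a generator lies in $[n-i]$ of its $(i+1)$-spaces, so $\zeta\ge0$ for such families. The links $\mathcal G_x$ are again of this kind. By (7), induction and the convexity of $\Pi_i$ on $[0,\infty)$,
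$$K\ge\mathbb E\big((1+\zeta_x)\,\Pi_{i-1}(\zeta_x/q)\big)=\mathbb E\,\Pi_i(\zeta_x)\ge\Pi_i(\zeta).\tag{8}$$
This gives (6).

*The case $z\ge2q^r$.* We prove by induction on $i\ge1$ that every $\mathcal G$ and every $z\ge2q^{i+1}$ satisfy
$$K\ge\Pi_i(z)+\Pi_i'(z)(\zeta-z).\tag{9}$$
This also gives (6). For $i=1$ it is (7).

Let $i\ge2$. We may replace $\mathcal G$ by a nonempty subfamily with the largest $\zeta$, and we may assume that the right side of (9) is positive. Since $\Pi_i'(z)/\Pi_i(z)\ge2/(q+z)$, we have $\zeta>(z-q)/2\ge q^{i+1}-q^i$. Hence $D\ge q[n-i]$.

Deleting the members through $x$ removes at least $a(x)$ spaces from $\mathcal H$. By maximality, $|\mathcal G_x|/a(x)\ge|\mathcal G|/|\mathcal H|$. Therefore
$$1+q^{-i}\zeta_x\ge\frac{q[i]}{[i+1]}\ge1-q^{-i},$$
so $1+\zeta_x\ge0$. The induction hypothesis at $z/q$ gives
$$K_x\ge\Pi_{i-1}(z/q)+q^{-1}\Pi_{i-1}'(z/q)(\zeta_x-z).$$
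Multiply by $1+\zeta_x=(1+z)+(\zeta_x-z)$ and drop the nonnegative term in $(\zeta_x-z)^2$. We obtain
$$K_x(1+\zeta_x)\ge\Pi_i(z)+\Pi_i'(z)(\zeta_x-z).$$
Now (7) yields (9). ∎

**Theorem 3** Let $\mathcal F$ be a family of generators, let $z>0$, and suppose that $|\partial_t\mathcal F|\le N_t(z)$. Then $|\mathcal F|=N_n(z)$ if and only if one of the following holds:

1) $z=q^n$, and $\mathcal F$ consists of all generators of $V$;

2) $q$ is even, $z=q^{n-1}$, and $\mathcal F$ consists of all generators of a hyperbolic quadric of $V$.

**Proof** Both families give equality by the counts in Section 2.

Conversely, assume equality, and take $i=n-1$, $\mathcal G=\mathcal F$ and $\omega\equiv1$. The proof of Theorem 2 forces $K=\Pi_{n-1}(z)$ and $\zeta=z$. By (8), equality holds in (1) for $j=1$. So (2) is an equality for every $x\in\Omega:=\partial_1\mathcal F$, and the matrix of Lemma 1 annihilates $(a(x))_x$. Equality in (2) gives
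$$(L\cap x^\perp)+x\in\mathcal F\qquad(L\in\mathcal F,\ x\in\Omega).\tag{10}$$
Thus two points of $\Omega$ lie on a line of $\partial_2\mathcal F$ exactly when they are orthogonal. This gives the one-or-all condition of Lemma 3.

Suppose that a point $x$ of $V$ is orthogonal to all of $\Omega$. Then $x$ lies in every member of $\mathcal F$. Row $x$ of the matrix of Lemma 1 gives $a(x)=[n-1]|\mathcal H|/[n]$. Equality in (2) gives $|\mathcal H|=a(x)+q^{n-1}|\mathcal F|$. Hence $D=1$ and $z=0$, a contradiction. So $\Omega$ spans $V$, and no point is collinear with all others.

By Lemma 3, $\Omega$ is a nonsingular quadric, Hermitian variety or symplectic space. Its tangent hyperplane at $x$ is spanned by the points collinear with $x$, so it is $x^\perp$. The product of its polarity with $\perp$ is therefore a collineation fixing $\Omega$ pointwise. Since $\Omega$ is a connected union of lines spanning $V$, this collineation is the identity. The polarity of $\Omega$ is thus symplectic, which excludes Hermitian varieties and quadrics with $q$ odd. A quadric containing $n$-spaces is hyperbolic.

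Finally, any generator of $\Omega$ is reached from a member of $\mathcal F$ by repeated use of (10). Comparing $|\mathcal F|$ with $N_n(z)$ determines $z$. ∎

We now show that Theorem 1 is nearly attained for smaller shadows as well.

**Theorem 4** Let $q$ be even, $1\le s\le n$ and $z=q^{s-1}$. For all $1\le t<r\le n$, there is a family $\mathcal F$ of isotropic $r$-spaces with
$$|\partial_t\mathcal F|\le N_t(z),\qquad|\mathcal F|\ge\eta^2N_r(z).$$

**Proof** Take an isotropic $(n-s)$-space $U$ and a hyperbolic quadric of $U^\perp/U$. Let $\mathcal L$ consist of the preimages of its $\Pi_s(z)$ generators, and put $\mathcal F=\partial_r\mathcal L$. Then
$$|\partial_1\mathcal F|=[n-s]+q^{n-s}[s](1+z)=[n]+q^{n-s}[s]z\le N_1(z).$$
The case $t=1$ of Theorem 1 now gives $|\partial_t\mathcal F|\le N_t(z)$ for every $t$.

Let $j(P)$ be the dimension of the image of $P\in\mathcal F$ in $U^\perp/U$. Then $P$ lies in a proportion $1/\Pi_{j(P)}(z)$ of the members of $\mathcal L$. Double counting gives, for any fixed $L\in\mathcal L$,
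$$|\mathcal F|=\sum_{P\subseteq L,\ \dim P=r}\Pi_{j(P)}(z).$$
Choose an $(n-r)$-subspace of $L$ that contains $U$ or is contained in $U$. It has $q^{r(n-r)}\ge\eta{n\brack r}$ complements $P$ in $L$, and each has $j(P)=\min(r,s)$. Finally,
$$\frac{\Pi_r(z)}{\Pi_{\min(r,s)}(z)}\le\prod_{k\ge1}(1+q^{-k})\le\eta^{-1}.\qquad∎$$

We return to the sensing matrices.

**Corollary 1** Let $q$ be even, and let $\ell(d)$ be the list size of $\Phi(t,r,n)$.

1) If $z\ge0$ and $d{r\brack t}\le N_t(z)$, then $\ell(d)\le\eta^{-1}N_r(z)$. The factor $\eta^{-1}$ can be omitted if $t=1$, $r=n$ or $z\ge2q^r$. The same bounds hold for the matrices of [1] with $k_0=k_1=k_2$.

2) If $t=1$, $n$ is even, $r$ divides $n$ and $d=(q^{n-1}+1)[n]/[r]$, then $\ell(d)=N_r(q^{n-1})$.

3) If $t=1$, $r=n$ and $d=q^{s-1}+1$ with $s$ even and $2\le s\le n$, then $\Pi_s(d-1)\le\ell(d)\le\Pi_n(d-1)$. These bounds differ by a factor of at most $\eta^{-1}$.

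4) Fix $q$ and $t$, and let $r=n$. As $d\to\infty$,
$$\log_q\sup_{n>t}\ell(d)=(1+o(1))\frac{(\log_qd)^2}{2t^2}.$$

**Proof** The columns covered by $d$ columns have a $t$-shadow of size at most $d{r\brack t}$. So Theorems 1 and 2 give 1), and the upper bounds in 2) and 3).

For 2), partition a hyperbolic quadric into generators by Lemma 3, and partition each generator into $[n]/[r]$ subspaces of dimension $r$. These $d$ columns cover every $r$-space of the quadric.

For 3), lift a partition of the quadric of $U^\perp/U$ in Theorem 4. The resulting $d$ generators cover all of $\mathcal L$.

For the upper bound in 4), define $z$ by $\Pi_t(z)=d$. Then $\log_qz=t^{-1}\log_qd+O(1)$, and
$$\log_q\ell(d)\le\sum_{i\ge0}\log_q(1+zq^{-i})=\tfrac12(\log_qz)^2+O(\log z).$$

For the lower bound, take a hyperbolic quadric of $V$ and $z=q^{n-1}$. It has at most $q^{2nt}$ subspaces of dimension $t$, each lying in a proportion $1/\Pi_t(z)$ of its generators. Choose $d_n=\lceil2nt\,\Pi_t(z)\ln q\rceil$ of these generators independently at random. The expected number of $t$-spaces missed is less than $1$. Hence $\ell(d_n)\ge\Pi_n(z)\ge q^{n(n-1)/2}$. Since $\log_qd_n=tn+O(\log n)$ and $\ell$ is nondecreasing, 4) follows. ∎

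The matrices of [1] with $t=1$ and $k_2=k_0$ can be treated for every $k_1$. Each point of a covered column lies in one of the $d$ given columns or in $R$. So the list size is at most $N_r(z)$ whenever $z\ge0$ and $d[r]+[l-k_0]\le N_1(z)$.

**Example 1** Let $q=4$, $t=1$ and $r=n=10$. The matrix has more than $10^{33}$ columns. It is not 5-disjunct, because five hyperplanes cover a generator. Nevertheless, Corollary 1 gives
$$11\,050\le\ell(65)\le14\,981 .$$
The upper bound supplied by [3] exceeds $4^{30}$.

**Example 2** The dot product makes $\mathbb F_2^{2n+2}$ a pseudo-symplectic space. Let $V$ be the space of even-weight words modulo the all-ones word. Its generators are the binary self-dual codes. By Theorem 1, for $n\ge2$ a set of $2^{2n}+2^n$ words contains at most $\prod_{i=0}^{n-1}(2^i+1)$ self-dual codes. When the length is divisible by 8, the doubly-even words attain this bound.

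## 4 Conclusions

We have proved a Kruskal–Katona inequality for isotropic subspaces of a symplectic space, for all $t<r\le n$, with an absolute constant. In characteristic 2 it determines the largest family with $|\partial_t\mathcal F|\le N_t(q^{s-1})$, for $1\le s\le n$, to within the factor $\eta^{-3}=1+O(1/q)$. It also bounds the list size of the matrices of [1] with $k_0=k_1=k_2$ at every sparsity.

We have not removed the factor $\eta^{-1}$ when $1<t<r<n$ and $z<2q^r$, and we know of no family that needs it. We make no claim of sharpness for $z$ strictly between consecutive powers of $q$.
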